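# On the Limits of Feedback in High Dimensional Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential procedure for sparse recovery must tell its instrument which components to stop measuring. We determine how the number of measurements depends on the length of these instructions. To recover $s$ components out of $n$ with $R$ nats of feedback per dimension, where $R$ is bounded away from zero, the least number of measurements per dimension is

$$\frac{\log s}{D}+\sigma\Delta(R)-\frac1D\log\bigl(1+\sigma\Delta(R)\bigr)+O(1).$$

Here $D=D(f_0\|f_1)$, $\sigma$ is an explicit multiple of $\sqrt{\log s}$, and $\Delta$ is a universal curve given in closed form. The lower bound holds for all adaptive procedures, even when $s$ is known. A procedure we call *delayed thresholding* attains it. Consequently, every method that uses $O(n)$ bits of feedback, as sequential thresholding does, needs order $\sqrt{\log s}$ extra measurements per dimension. A bounded excess is possible exactly when $R\ge\frac12\log\log s-O(1)$.

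## I. Introduction

Sequential methods find a sparse signal cheaply because they abandon most components early. Each decision to abandon a component is made where the data are analyzed, and must then be sent to the instrument that collects them.

We consider the model of Malloy and Nowak [1]. An unknown set $\mathcal S\subset\{1,\dots,n\}$ has $s\ll n$ elements, and the observations are independent with

$$y_{i,j}\sim\begin{cases}f_0,& i\notin\mathcal S,\\ f_1,& i\in\mathcal S,\end{cases}\qquad j=1,2,\dots$$

The task is to recover $\mathcal S$ exactly from $m$ measurements per dimension. Write $D=D(f_0\|f_1)$.

Non-sequential methods need $m$ of order $\log n$. Coordinate-wise sequential methods need about $\log s/D$, which parallel sequential probability ratio tests (SPRTs) achieve. The simpler *sequential thresholding* procedure of [1] succeeds with $(1+\epsilon)(\log s+\log\log n)/D$, and a refinement removes the doubly logarithmic term [2]. Castro [3] dropped the coordinate-wise restriction from the lower bound in the Gaussian case. Xing and Fellouris [4] studied other multistage tests.

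These results do not account for one difference between the two procedures. Sequential thresholding sends the instrument a bounded number of bits per component on average. The SPRT sends a stopping time spread over about $\sqrt{\log s}$ values. We ask how many measurements the additional bits save.

Let $V$ be the variance of $\log(f_0/f_1)$ under $f_0$, and set

$$\sigma=\sqrt{\frac{V\log s}{D^3}},\qquad m_0(R)=\frac{\log s}{D}+\sigma\Delta(R)-\frac1D\log\bigl(1+\sigma\Delta(R)\bigr).\tag{1}$$

With $\phi$ and $\Phi$ the standard normal density and distribution function, the curve $\Delta(R)$ is traced out, as $z$ ranges over $\mathbb R$, by

$$R=-\log\Phi(z)-\frac12\int_z^\infty(x-z)^2\phi(x)\,dx,\qquad \Delta=z\Phi(z)+\phi(z)+\frac{\Phi(z)(1-\Phi(z))}{\phi(z)}.\tag{2}$$

Our contributions are *1)* a procedure that succeeds with $R$ nats of feedback and $m_0(R)+O(1)$ measurements per dimension, *2)* a matching lower bound for every adaptive procedure, and *3)* the resulting comparison of sequential thresholding with the SPRT. Table I lists the three regimes.

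**Table I. Measurements per dimension in excess of $\log s/D$ (necessary and sufficient)**

| Feedback per dimension | Excess |
|---|---|
| $R$ fixed | $\sigma\Delta(R)-\frac{1}{2D}\log\log s+O(1)$ |
| $R\to\infty$ and $\sigma e^{-R}\to\infty$ | $(1+o(1))\sqrt{2\pi/e}\;\sigma e^{-R}$ |
| $R\ge\frac12\log\log s-O(1)$ | $O(1)$ |

Two features of the answer stand out. First, it is accurate to a constant number of measurements, yet depends on the distributions only through $D$ and $V$. Second, feedback remains valuable well after the leading term $\log s/D$ has been reached. Each additional bit per dimension roughly halves the excess, until the excess is bounded.

Adaptivity is more often limited by counting rounds [5], [6], which leaves the length of each message free. Liu and Song [7] give second-order expansions for a fixed number of streams stopped simultaneously. The preprint [8] is closest in spirit. In a different model, sequential evaluation on several metrics, it asks how many feedback bits keep the expected excess sampling cost bounded.

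Several ideas below are classical. Fixed-length tests have square-root and logarithmic corrections [9], and variable stopping can remove the square-root term, as in channel coding [10]. Gallager [11] treated delay as a one-sided distortion in his study of protocol information. Our procedure uses random covering, and our lower bound uses the dual form of a rate-distortion problem [12]. The solution (2) resembles those found for absolute error by Tan and Yao [13].

## II. Problem Formulation

Logarithms are natural. The distributions $f_0\ne f_1$ are fixed and mutually absolutely continuous. Define

$$\ell(y)=\log\frac{f_0(y)}{f_1(y)},\qquad W_{i,t}=\sum_{j=1}^t\ell(y_{i,j}),\qquad \tau_{i,a}=\min\{t:W_{i,t}\ge a\}.$$

Large values of $W$ favor the null. We omit $i$ when discussing a single component. Thus $D=\mathbb E_0\ell$ and $V=\operatorname{Var}_0\ell>0$. We assume that $\mathbb E_0e^{c\ell}<\infty$ for some $c>0$. Since $\mathbb E_0e^{-\ell}=1$, the moment generating function of $\ell$ is then finite near zero. With $\kappa=\int\sqrt{f_0f_1}<1$, Markov's inequality gives

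$$\mathbb P_0(W_t\le v)\le e^{v/2}\kappa^t,\qquad \mathbb P_1(W_t\ge0)\le\kappa^t.\tag{3}$$

Throughout, $s\to\infty$ and $s\le n/(\log n)^2$. Hence $s/n=O(\sigma^{-4})$, and $n$ exceeds every fixed power of $\sigma$.

### A. Measurement procedures

**Definition II.1.** *Measurement procedure.* A rule that uses a random seed and all past observations, of all components, to choose the next component to measure, or to stop and output $\hat{\mathcal S}$. If component $i$ is measured $N_i$ times, we call $(N_1,\dots,N_n)$ the *pattern*.

**Definition II.2.** *Feedback rate.* A procedure has feedback rate at most $R$ if, for each value of the seed, its pattern can take at most $e^{nR}$ values.

An instrument that knows the seed, and otherwise acts only on $nR/\log2$ bits of instructions, satisfies this definition however many rounds are used. The lower bound uses only the count of patterns. The procedure of Section III sends actual messages of this total length.

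### B. Measurement budget

We require $\sum_iN_i\le nm$ on every run. A budget in expectation would let a procedure quit at the outset with small probability. That saves a multiple of $\log s$ and hides the terms studied here.

Fix $\delta\in(0,1)$ and $R_0>0$. Let $m^*(R)$ be the least $m$ for which some procedure of feedback rate at most $R$ has $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\delta$ for every $\mathcal S$ of size $s$. Theorems III.2 and IV.2 together prove that

$$m^*(R)=m_0(R)+O(1)\qquad\text{uniformly in }R\ge R_0.\tag{4}$$

Constants depend only on $f_0,f_1,\delta,R_0$, and all statements are for sufficiently large $s$.

### C. The trade-off curve

For the parameter $z$ in (2), put $\lambda=\phi(z)/\Phi(z)$ and define

$$U(x)=\begin{cases}0,&x<z,\\ \Phi(x)-\phi(x)/\lambda,&x\ge z,\end{cases}\qquad g(x)=\begin{cases}\lambda e^{\lambda z}\phi(x)/\phi(z),&x<z,\\ \lambda e^{\lambda x},&x\ge z.\end{cases}$$

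The function $U$ will be the schedule on which components are discarded. The function $g$ will certify that this schedule is optimal.

**Lemma II.3.** *Properties of the curve.*

(a) Equation (2) defines a function on $(0,\infty)$ with $\Delta'(R)=-1/\lambda$, and $\lambda$ increases with $R$. As $R\to\infty$, $\Delta(R)\sim1/\lambda\sim\sqrt{2\pi/e}\,e^{-R}$. On $R\ge R_0/2$, $z$ is bounded above, $\lambda$ is bounded away from zero, and $\Delta(R)\asymp1/\lambda\asymp e^{-R}$.

(b) $U$ is a distribution function with density $(1+x/\lambda)\phi(x)$ on $[z,\infty)$, and

$$\int x\,dU=\Delta(R),\qquad\int\log\frac{1-U}{\Phi-U}\,dU=R.$$

(c) For every $v$, $\int_{-\infty}^vg\le e^{\lambda v}$. For standard normal $X$,

$$\mathbb E\log\frac{g(X)}{\phi(X)}=R+\lambda\Delta(R).$$

*Proof.* In this proof $\phi$, $\Phi$ and $Q=1-\Phi$, when written without an argument, are evaluated at $z$. The integrals of $x\phi(x)$, $x^2\phi(x)$ and $x^3\phi(x)$ over $[z,\infty)$ are $\phi$, $z\phi+Q$ and $(z^2+2)\phi$. Therefore

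$$R=-\log\Phi+\tfrac12\bigl(z\phi-(1+z^2)Q\bigr).\tag{5}$$

Also $z+\lambda=\mathbb E(z-X)_+/\Phi>0$.

(a) Differentiation gives

$$\frac{d\lambda}{dz}=-\lambda(z+\lambda),\qquad\frac{dR}{dz}=-(z+\lambda)Q,\qquad\frac{d\Delta}{dz}=\frac{(z+\lambda)Q}{\lambda}.$$

As $z\to\infty$, $R\to0$. As $z\to-\infty$, we have $\lambda\sim|z|$, $\lambda\Delta\to1$ and $R=\log\lambda+\log\sqrt{2\pi/e}+o(1)$. The remaining claims follow by continuity.

(b) We have $U(z)=0$ and $U(\infty)=1$, and the stated density is positive because $z>-\lambda$. The mean is $\phi+(z\phi+Q)/\lambda=\Delta$. The second moment is $z\phi+Q+(z^2+2)\Phi$. Since $\Phi(x)-U(x)=\phi(x)/\lambda$ on $[z,\infty)$, the second integral equals

$$-1+\log(\lambda\sqrt{2\pi})+\tfrac12\bigl(z\phi+Q+(z^2+2)\Phi\bigr).$$

Substituting $\log(\lambda\sqrt{2\pi})=-z^2/2-\log\Phi$ gives (5).

(c) For $v\le z$ the integral is $e^{\lambda z}\Phi(v)/\Phi(z)$. This is at most $e^{\lambda v}$, because $\log\Phi(\cdot)$ is concave with slope $\lambda$ at $z$. For $v\ge z$ the integral equals $e^{\lambda v}$. With $x'=\max(x,z)$,

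$$\log\frac{g(x)}{\phi(x)}=\log(\lambda\sqrt{2\pi})+\lambda x'+\frac{x'^2}{2}.\tag{6}$$

The mean of (6) is $-\log\Phi+\lambda(z\Phi+\phi)+\frac12(z\phi+Q-z^2Q)$, which equals $R+\lambda\Delta$. ∎

By part (a), for $R\ge R_0/2$,

$$m_0(R)=\begin{cases}\dfrac{\log s-\log(\sigma/\lambda)}{D}+\sigma\Delta(R)+O(1),&\lambda\le\sigma,\\[2mm] \dfrac{\log s}{D}+O(1),&\lambda\ge\sigma.\end{cases}\tag{7}$$

### D. Normal approximation

We use Cramér's theorem [14, Ch. VIII] in the following form. Let $W_t$ be a sum of $t$ i.i.d. nondegenerate variables whose moment generating function is finite near zero. Uniformly for $0\le v\le t^{1/6}$, each tail of the standardized sum beyond $\pm v$ has probability

$$(1-\Phi(v))\bigl(1+O((1+v^3)/\sqrt t)\bigr).$$

**Lemma II.4.** *Passage times.* Fix $A>0$. Suppose $|a-\log s|\le A\log\sigma$, and let $t$ be an integer for which $x=(t-a/D)/\sigma$ satisfies $|x|\le A\sqrt{\log\sigma}$. Then both $\mathbb P_0(W_t\ge a)$ and $\mathbb P_0(\tau_a\le t)$ have the form

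$$\Phi\bigl(x+O((1+x^2)/\sigma)\bigr).$$

Moreover, $\mathbb P_1(W_t\ge a)=O(e^{-a}/\sigma)$. The constants may depend on $A$.

*Proof.* In this range, shifting $x$ by $O(\log\sigma/\sigma)$ changes $\phi(x)$ by a factor $1+o(1)$. For the first claim it therefore suffices to show that both probabilities equal

$$\Phi(x)+O\bigl((1+x^2)\phi(x)/\sigma\bigr).\tag{8}$$

We have $tV/(D\sigma)^2=1+O((1+|x|)/\sigma)$, so $(tD-a)/\sqrt{tV}=x+O((1+x^2)/\sigma)$. Cramér's theorem and $1-\Phi(|x|)\asymp\phi(x)/(1+|x|)$ now give (8) for $\mathbb P_0(W_t\ge a)$, for every fixed $A$.

Suppose that $\tau_a\le t$ but $W_t<a$. Then for some $k\ge1$,

$$a\le W_{t-k}<a+Y_k,\qquad Y_k=W_{t-k}-W_t.$$

The variable $Y_k$ is independent of $W_{t-k}$, and $\mathbb P_0(Y_k>v)\le e^{-v/2}\kappa^k$ by (3). For a large constant $A'$, the cases $k>A'\log\sigma$ and $Y_k>A'\log\sigma$ thus have total probability $O(\sigma^{-A^2/2-1})=O(\phi(x)/\sigma)$.

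For $k,v\le A'\log\sigma$, two applications of the estimate already proved give

$$\mathbb P_0(a\le W_{t-k}<a+v)=O\bigl((1+x^2+v)\phi(x)/\sigma\bigr).$$

Put $v=Y_k$, take expectations, and sum over $k$, using $\mathbb E_0[1+Y_k;\,Y_k>0]\le3\kappa^k$. This proves (8) for $\mathbb P_0(\tau_a\le t)$.

Finally, by the Berry–Esseen theorem, every unit interval has $\mathbb P_0$-probability $O(1/\sigma)$ of containing $W_t$. Hence

$$\mathbb P_1(W_t\ge a)=\mathbb E_0[e^{-W_t};\,W_t\ge a]\le\sum_{j\ge0}e^{-a-j}\,O(1/\sigma).\qquad∎$$

From now on $\bar x=2\sqrt{\log\sigma}$, so that $\phi(\bar x)\asymp\sigma^{-2}$. Every later use of Lemma II.4 has $A=4$.

## III. Delayed Thresholding

An SPRT discards a component as soon as the evidence permits, so it has to name that component. Delayed thresholding lets such components accumulate, and then discards only some of them. The freedom to choose which ones shortens the message.

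> **Delayed Thresholding**
>
> input: times $t_k$, thresholds $a_k$, quotas $d_k$, list lengths $M_k$
>
> initialize: all components are active
>
> **for** $k=1,\dots,K$:
>
> - **measure:** bring each active component up to $t_k$ measurements
> - **threshold:** call an active component $i$ *eligible* if $W_{i,t_k}\ge a_k$
> - **list:** read from the seed $M_k$ independent uniform $d_k$-subsets of the active set
> - **send:** the index of the first subset containing only eligible components
> - **discard:** that subset
>
> **clean up:** run sequential thresholding with doubling blocks on the remaining components
>
> output: the surviving components

### A. Example of Delayed Thresholding

Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\theta,1)$, so that $D=\theta^2/2$ and $\sigma=\sqrt{8\log s}/\theta^2$. Take $z=0$. Then $R=\log2-\frac14$, which is about $0.64$ bits per dimension, and $\Delta\approx1.03$.

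Nothing is discarded until half of the null components are eligible. After $\sigma$ further measurements, about $84\%$ of the nulls would pass the threshold, but only $U(1)\approx54\%$ have been discarded. On average a component is kept for about $1.03\,\sigma$ measurements longer than an SPRT would keep it.

The delay also has a benefit. A member of $\mathcal S$ that becomes eligible by accident is unlikely to be discarded before its statistic falls again. The threshold can therefore be lowered, which produces the negative term in (1).

### B. Details of Delayed Thresholding

Let $R'$ be the smaller of $R-1/\sigma$ and the rate at which $\lambda=\sigma$. In this section $z$, $\lambda$ and $U$ correspond to $R'$. By Lemma II.3(a) and (7), $m_0(R')=m_0(R)+O(1)$.

Let $x_k=-\bar x+(k-1)/\sigma$, and let $K$ be the last index with $x_K\le\bar x$. For constants $C_1,C_2$ chosen below, set

$$a=\log s-\log(\sigma/\lambda)+C_1,\qquad a_k=a+x_k^2/2,\qquad t_k=\bigl\lceil a/D+\sigma x_k+C_2(1+x_k^2)\bigr\rceil.$$

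The times $t_k$ are positive and nondecreasing. By the end of pass $k$ we will have discarded $n_k=\lfloor nU(x_k)\rfloor$ components, with $n_0=0$. Put

$$d_k=n_k-n_{k-1},\qquad r_k=\lceil n\Phi(x_k)\rceil-n_{k-1},$$

$$p_k=\binom{r_k}{d_k}\Big/\binom{n-n_{k-1}}{d_k},\qquad M_k=\lceil\sigma/p_k\rceil.$$

Since $U\le\Phi$, we have $r_k\ge d_k$. Pass $k$ *fails* if fewer than $r_k$ components are eligible, or if no listed subset qualifies. In that case index $1$ is sent.

The clean-up uses fresh measurements. Let $b=\lceil\log s/\log(1/\kappa)\rceil$, and let $J$ be the least integer with $s^{2^J}\ge n^2$. On clean-up pass $j=1,\dots,J$, each active component is measured $2^jb$ times. It is discarded if the sum of $\ell$ over this block is nonnegative, and one bit reports the decision. The procedure halts before any pass that would take the clean-up beyond $C_3n$ measurements, where $C_3$ is a further constant.

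### C. Measurement and Feedback Budgets

**Lemma III.1.** *Budgets.* On every run, delayed thresholding takes at most $n(m_0(R)+O(1))$ measurements and sends at most $nR/\log2$ bits.

*Proof.* Let $\xi$ have distribution function $U$. Its density is $O((1+|x|)\phi(x))$. Hence $\mathbb E\xi^2=O(1)$, and the event $\xi\notin(x_1,x_K]$ has probability $O(\sigma^{-2})$ and contributes $O(1/\sigma)$ to $\mathbb E|\xi|$.

It follows that $n_1$ and $n-n_K$ are $O(n/\sigma^2)$. Since $t_K=O(\sigma^2)$, the components discarded on pass $1$ or surviving pass $K$ use $O(n)$ measurements before the clean-up.

For $k\ge2$, we have $d_k\le n\,\mathbb P(x_{k-1}<\xi\le x_k)+1$. On that event, $t_k\le a/D+\sigma\xi+O(1+\xi^2)$. By Lemma II.3(b),

$$\sum_{k\ge2}d_kt_k\le n\bigl(a/D+\sigma\Delta(R')+O(1)\bigr)+Kt_K.$$

Here $Kt_K=o(n)$, and the clean-up adds at most $C_3n$. The first claim follows from (7).

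For the feedback, expand

$$\log\frac1{p_k}=\sum_{j=n_{k-1}}^{n_k-1}\log\frac{n-j}{\lceil n\Phi(x_k)\rceil-j}.$$

For such a $j$ and $u\in(j/n,(j+1)/n)$, we have $U^{-1}(u)\le x_k$. The ratio $(1-u)/(v-u)$ is nondecreasing in $u$ and decreasing in $v$ on $u<v\le1$. So the $j$th term is at most

$$n\int_{j/n}^{(j+1)/n}\log\frac{1-u}{\Phi(U^{-1}(u))-u}\,du.$$

The integrand is nonnegative on $(0,1)$, and Lemma II.3(b) gives $\sum_k\log(1/p_k)\le nR'$. Sending each index in $\lceil\log_2M_k\rceil$ bits therefore costs $nR'+O(K\log\sigma)$ nats in total. Each clean-up bit follows at least $b$ measurements, so there are at most $C_3n/b=O(n/\sigma^2)$ of them. The total is less than $n(R'+1/\sigma)\le nR$ nats. ∎

### D. Ability of Delayed Thresholding

**Theorem III.2.** *Ability of delayed thresholding.* There is a constant $C$ with the following property. For every $R\ge R_0$, delayed thresholding has feedback rate at most $R$, uses at most $m_0(R)+C$ measurements per dimension, and satisfies $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\delta$ whenever $|\mathcal S|\le s$.

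*Proof.* Lemma III.1 gives the budgets. To bound the error, regard all the $y_{i,j}$ as drawn in advance.

*Failed passes.* The standardized time $(t_k-a_k/D)/\sigma$ is $x_k+o(1)$, and it is at least $x_k+(C_2-\frac1{2D})(1+x_k^2)/\sigma$. For $C_2$ large, Lemma II.4 gives

$$\mathbb P_0(W_{t_k}\ge a_k)\ge\Phi(x_k+1/\sigma)\ge\Phi(x_k)+c\sigma^{-3}.$$

Recall that $s/n=O(\sigma^{-4})$. By Hoeffding's inequality, at least $n\Phi(x_k)$ null components have $W_{i,t_k}\ge a_k$, except with probability $e^{-c'n/\sigma^6}$. At most $n_{k-1}$ of them have been discarded, so at least $r_k$ are eligible.

Each listed subset then qualifies with probability at least $p_k$, and the whole list fails with probability at most $e^{-\sigma}$. Since $K=O(\sigma\bar x)$, the probability that some pass fails is $o(1)$.

*False negatives before the clean-up.* On a pass that does not fail, the discarded set is uniform among the $d_k$-subsets of the eligible set. A given eligible component is therefore discarded with conditional probability at most $d_k/r_k$. If $d_k>0$, then $x_k>z$ and

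$$r_k\ge n\bigl(\Phi(x_k)-U(x_k)\bigr)=n\phi(x_k)/\lambda.$$

By Lemma II.4, the probability that a given $i\in\mathcal S$ is discarded on such a pass is at most

$$\sum_k\frac{d_k\lambda}{n\phi(x_k)}\,O\!\left(\frac{e^{-a-x_k^2/2}}{\sigma}\right)=O\!\left(\frac{\lambda e^{-a}}{\sigma}\right)=O\!\left(\frac{e^{-C_1}}{s}\right).$$

The implied constant does not depend on $C_1$. Choose $C_1$ so that the sum over $\mathcal S$ is at most $\delta/3$.

*The clean-up.* By (3), each decision on clean-up pass $j$ is wrong with probability at most $s^{-2^j}$. Without the cap, the clean-up therefore errs with probability at most $s\sum_{j\ge1}s^{-2^j}+n\cdot n^{-2}=o(1)$. Its expected number of measurements is at most

$$(n-n_K)\sum_{j\ge1}2^jb\,s^{-(j-1)}+s\,2^{J+1}b=O(n)+O(s\log n)=O(n).$$

By Markov's inequality, a large $C_3$ makes the cap matter with probability at most $\delta/3$. The total error probability is at most $2\delta/3+o(1)$. ∎

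## IV. Lower Bound on Procedures with Limited Feedback

We first show that a successful procedure must measure the null components almost until their passage times. We then show that a short list of patterns cannot do this cheaply.

### A. Stopping before the passage time

**Lemma IV.1.** *Total shortfall.* Let $\mathcal S$ be uniform among the sets of size $s$. For any procedure with a finite measurement budget and any $a>0$,

$$\mathbb E\Bigl[\mathbf 1\{\hat{\mathcal S}=\mathcal S\}\sum_{i\notin\mathcal S}(\tau_{i,a}-N_i)_+\Bigr]\le\frac{ne^a}{(1-\kappa)s}.$$

*Proof.* We compare supports that differ in one element, as in [3]. No accuracy is required of the procedure on the larger supports.

For $i\notin\mathcal S$, the likelihood ratio of the observed data under $\mathcal S\cup\{i\}$, relative to $\mathcal S$, is $e^{-W_{i,N_i}}$. Thus

$$\sum_{|\mathcal S|=s}\ \sum_{i\notin\mathcal S}\mathbb E_{\mathcal S}\bigl[\mathbf 1\{\hat{\mathcal S}=\mathcal S\}e^{-W_{i,N_i}}\bigr]=\sum_{|\mathcal T|=s+1}\ \sum_{i\in\mathcal T}\mathbb P_{\mathcal T}(\hat{\mathcal S}=\mathcal T\setminus\{i\})\le\binom n{s+1}.$$

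Dividing by $\binom ns$ gives

$$\mathbb E\Bigl[\mathbf 1\{\hat{\mathcal S}=\mathcal S\}\sum_{i\notin\mathcal S}e^{-W_{i,N_i}}\Bigr]\le\frac ns.\tag{9}$$

Condition on $\mathcal S$, the seed and the observed data. The unused samples of a null component remain i.i.d. with law $f_0$. If $\tau_{i,a}>N_i$, then $v=a-W_{i,N_i}$ is positive, and $\tau_{i,a}-N_i$ is distributed as $\tau_v$. By (3),

$$\mathbb E_0\tau_v\le\sum_{t\ge0}\mathbb P_0(W_t<v)\le\frac{e^{v}}{1-\kappa}.$$

Combining this with (9) proves the lemma. ∎

### B. Limitation of any procedure

**Theorem IV.2.** *Limitation of procedures with limited feedback.* There is a constant $C$ with the following property. Let $R\ge R_0$, and let $\mathcal S$ be uniform among the sets of size $s$. Any procedure with feedback rate at most $R$ and $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\delta$ has

$$m\ge m_0(R)-C.$$

Since $\delta<1$ is arbitrary, the error probability tends to one whenever $m-m_0(R)\to-\infty$.

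*Proof.* Now $z$, $\lambda$ and $g$ correspond to $R$. Put

$$w=\max(1,\sigma/\lambda),\qquad a=\log s-\log w,\qquad\tau_i=\tau_{i,a}.$$

By Lemma IV.1 and Markov's inequality, with probability at least $(1-\delta)/2$,

$$\sum_{i\notin\mathcal S}(\tau_i-N_i)_+\le\frac{2n}{(1-\delta)(1-\kappa)w}.\tag{10}$$

Fix a support $\mathcal S$ under which (10) has at least this probability. All other events used below have probability $1-o(1)$, uniformly in $R$. They therefore hold together with (10) on some run.

*Step 1: Coupling with normal variables.* Let $F$ be the distribution function of $\tau_a$ under $f_0$. For $i\notin\mathcal S$, use additional independent randomness to choose $\Phi(X_i)$ uniformly in $(F(\tau_i-1),F(\tau_i))$. The $X_i$ are independent standard normal variables, and are independent of the seed.

Let $h(x)=x-C_4(1+x^2)/\sigma$. For $C_4$ large, Lemma II.4 gives $F(\lfloor a/D+\sigma h(x)\rfloor)<\Phi(x)$ whenever $|x|\le\bar x$. Consequently,

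$$\tau_i\ge a/D+\sigma h(X_i)\qquad\text{for all }i\in\mathcal G:=\{i\notin\mathcal S:|X_i|\le\bar x\}.\tag{11}$$

By Chebyshev's inequality, with probability $1-o(1)$,

$$|\mathcal G|\ge n-O(n/\sigma^2),\qquad\sum_{i\in\mathcal G}h(X_i)\ge-O(n/\sigma).\tag{12}$$

If $\lambda>\sigma$, then $a=\log s$, and (10)–(12) give

$$nm\ge\sum_{i\in\mathcal G}\tau_i-O(n)\ge\frac{n\log s}{D}-O(n).$$

By (7), this settles that case without any restriction on feedback. Assume from now on that $\lambda\le\sigma$.

*Step 2: A bound for one pattern.* On $[-\bar x,\bar x]$ we have $h'>0$. Define $\psi(x)=g(h(x))h'(x)/\phi(x)$ there. For $\xi\in\mathbb R$ and $i\notin\mathcal S$, let

$$Z_i(\xi)=\begin{cases}\psi(X_i)\exp\{-\lambda\xi-(\lambda+\sigma)(h(X_i)-\xi)_+\},&i\in\mathcal G,\\ 1,&i\notin\mathcal G.\end{cases}$$

Let $\zeta$ be exponential with rate $\lambda+\sigma$, so that $e^{-(\lambda+\sigma)(v-\xi)_+}=\mathbb P(v\le\xi+\zeta)$. Substituting $v=h(x)$ and applying Lemma II.3(c),

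$$\mathbb EZ_i(\xi)\le O(\sigma^{-2})+e^{-\lambda\xi}\,\mathbb E\int_{-\infty}^{\xi+\zeta}g(v)\,dv\le O(\sigma^{-2})+\mathbb Ee^{\lambda\zeta}.$$

Since $\mathbb Ee^{\lambda\zeta}=1+\lambda/\sigma$, the right side is at most $e^{2\lambda/\sigma}$. For any fixed numbers $\xi_i$, independence gives

$$\mathbb E\prod_{i\notin\mathcal S}Z_i(\xi_i)\le e^{2n\lambda/\sigma}.$$

*Step 3: A bound for all patterns.* Condition on the seed. Apply Markov's inequality to each of the at most $e^{nR}$ possible patterns, with $\xi_i=(N_i-a/D)/\sigma$. By a union bound, with probability at least $1-e^{-n\lambda/\sigma}$, the realized pattern satisfies

$$\sum_{i\notin\mathcal S}\log Z_i(\xi_i)\le nR+3n\lambda/\sigma.$$

For $i\in\mathcal G$, (11) gives $(\lambda+\sigma)(h(X_i)-\xi_i)_+\le2(\tau_i-N_i)_+$. By (10), these terms sum to $O(n\lambda/\sigma)$. Hence

$$\lambda\sum_{i\in\mathcal G}\xi_i\ge\sum_{i\in\mathcal G}\log\psi(X_i)-nR-O(n\lambda/\sigma).\tag{13}$$

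*Step 4: Evaluation.* The function $\log g$ is continuous, and $|(\log g)'(v)|\le\lambda+|v|$ for $v\ne z$. Since $\lambda$ is bounded away from zero, for $|x|\le\bar x$,

$$\log\psi(x)=\log\frac{g(x)}{\phi(x)}+O\!\left(\frac{\lambda(1+|x|^3)}{\sigma}\right).$$

Since $z$ is bounded above, (6) shows that $|\log(g(x)/\phi(x))|=O(\lambda(1+x^2))$ for all $x$. Truncating at $\bar x$ therefore changes the mean in Lemma II.3(c) by $O(\lambda/\sigma)$. Omitting the $s$ members of $\mathcal S$ changes the expected sum by $O(s\lambda)$. The variance of the sum is $O(n\lambda^2)$. So, with probability $1-o(1)$,

$$\sum_{i\in\mathcal G}\log\psi(X_i)\ge n\bigl(R+\lambda\Delta(R)\bigr)-O(n\lambda/\sigma).$$

Substituting in (13) gives $\sum_{i\in\mathcal G}\xi_i\ge n\Delta(R)-O(n/\sigma)$. By (12) and $a=O(\sigma^2)$,

$$nm\ge\sum_{i\in\mathcal G}N_i=\frac{|\mathcal G|\,a}{D}+\sigma\sum_{i\in\mathcal G}\xi_i\ge n\Bigl(\frac aD+\sigma\Delta(R)-O(1)\Bigr).$$

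The theorem follows from (7). ∎

## V. Comparison with the SPRT and Sequential Thresholding

**Corollary V.1.** *Feedback needed for a bounded excess.* For any sequence of rates, $m^*(R)=\log s/D+O(1)$ if and only if $R\ge\frac12\log\log s-O(1)$. If $R=O(1)$, then $m^*(R)\ge\log s/D+\Omega(\sqrt{\log s})$.

*Proof.* For $R\ge R_0$, Lemma II.3(a) gives $\sigma\Delta(R)\asymp\sqrt{\log s}\,e^{-R}$. The quantity $v-\log(1+v)/D$ is bounded when $v\ge0$ is bounded, and is asymptotic to $v$ as $v\to\infty$. Both claims then follow from (4). Smaller rates are covered because $m^*$ is nonincreasing. ∎

### A. The SPRT

Under the null, the SPRT stops at about time $\log s/D$, with fluctuations of order $\sigma$. Reporting such a time takes about $\log\sigma=\frac12\log\log s+O(1)$ nats. Corollary V.1 shows that essentially all of this information is needed. Neither joint coding across components nor knowledge of $s$ can save more than $O(1)$ nats per dimension while keeping the excess bounded.

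### B. Sequential Thresholding

The procedure of [1] makes $O(\log n)$ passes with blocks of $\rho m$ measurements. Each pass discards a null component with probability $\rho\ge1/2$. By Chebyshev's inequality, with probability tending to one it measures at most $n/\rho+O(n/\log n)\le3n$ blocks, and it sends one bit for each.

Suppose $m=O(\log s)$, and halt the procedure when this count is exceeded. The result has feedback rate at most $3\log2$ and uses at most $m+O(1)$ measurements per dimension. Corollary V.1 then shows that success requires

$$m\ge\frac{\log s}{D}+\Omega\bigl(\sqrt{\log s}\bigr).$$

The guarantee in [1] concerns a limiting ratio, and is consistent with this bound. However, its $\log\log n$ term cannot be the true additive gap when $\log s\gg(\log\log n)^2$. The same is true of every modification that still uses $O(n)$ bits, whatever its thresholds, block sizes or number of passes.

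## VI. Conclusion

For every feedback rate bounded away from zero, we determined the number of measurements per dimension needed for exact support recovery, up to an additive constant. The optimal procedure keeps a backlog of components that could already be discarded, and releases them on the schedule $U$. A constant number of bits per dimension leaves an excess of order $\sqrt{\log s}$. Making the excess bounded takes $\frac12\log_2\log s+O(1)$ bits per dimension.

The expansion does not cover rates tending to zero. Delayed thresholding uses both distributions and searches long random lists, so a computationally efficient procedure with the same performance remains to be found.
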